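# When Can a Typical Single Index Be Estimated at the Root-n Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the direction in a single-index regression can be estimated at the root-$n$ rate, without assuming that any predictor has a density. The predictors are bounded and of fixed dimension, the errors are sub-exponential, and the link has a Lipschitz derivative. Suppose that the predictor distribution gives no mass to hyperplanes or $C^1$ curves. Then, for almost every direction, the condition is that the law of the index have an absolutely continuous part on which the derivative of the link is not identically zero. If this holds, the direction is identified, and an estimator that uses no knowledge of the predictor distribution is root-$n$ normal, and efficient for normal errors. If it fails, no estimator attains that rate locally uniformly, even for normal errors. Thus Hausdorff dimension one is the threshold, and continuity of the individual predictors is neither necessary nor sufficient. The proof rests on a general position theorem for hyperplane slices of measures.

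*Key words and phrases:* General position, Hausdorff dimension, identification, semiparametric efficiency, single-index models, singular distributions.

## 1. Introduction

A single-index model lets the mean of a response depend on the predictors through one linear combination and an unknown link. Much of its appeal is that the coefficients can be estimated at the parametric rate. Whether this is so depends on the distribution of the predictors. The link absorbs every function of the index, so information about the direction comes from the variation left in the predictors once the index is fixed.

The literature offers sufficient conditions. Smoothing methods use densities for the predictors or the index, together with smooth conditional moments; see Härdle and Stoker (1989), Ichimura (1993), Härdle, Hall, and Ichimura (1993), Xia et al. (2002), Cui, Härdle, and Zhu (2011) and, recently, Saidi and Kuchibhotla (2026). Nonsingularity of the information matrix is often a further assumption. Inverse regression (Li (1991)) uses a linearity condition instead. Sheng and Yin (2013) and Zhang and Yin (2015) sought to dispense with continuous predictors, and assumed for this that the index is independent of the remaining coordinates. With finitely supported predictors the direction is in general only partially identified (Komarova (2013); Khan, Komarova, and Nekipelov (2024)). For predictors on a manifold, local regression sees only the tangential part of the gradient (Aswani, Bickel, and Tomlin (2011)). We know of no earlier necessary and sufficient condition in terms of the predictor distribution.

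In this article, we give such a condition for almost every direction, bounded predictors and smooth links, apart from distributions with mass on hyperplanes or curves. The main step is geometric. Given a typical index, the remaining variation is either absent or present in all directions, according as the index falls in the singular or the absolutely continuous part of its law. Section 2 contains the results and the estimator. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Definitions

Let $\mathbf X=(X_1,\mathbf Z^T)^T\in\mathbb R^p$, $p\ge2$, have a fixed law $\mu$ with compact support. For $\beta=(\beta_2,\dots,\beta_p)^T$, write $U_\beta(x)=x_1+\sum_{j\ge2}\beta_jx_j$ and $U_\beta=U_\beta(\mathbf X)$. We observe $n$ independent copies of $(\mathbf X,Y)$, where

$$Y=g(U_\theta)+\epsilon,\qquad \mathrm E(\epsilon\mid\mathbf X)=0,\qquad \mathrm E\{\exp(|\epsilon|/K)\mid \mathbf X\}\le2 \tag{2.1}$$

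for some constant $K$. By *normal errors* we mean $\epsilon\sim N(0,\sigma^2)$, $\sigma>0$, independent of $\mathbf X$.

The vector $\theta$ is interior to a known compact set $\Theta$. Links are defined on a compact interval containing all values of $U_\beta$, $\beta\in\Theta$. The class $\mathcal G$ consists of those for which $|g|$, $|g'|$ and the Lipschitz constant of $g'$ are at most a known $L$. The true link satisfies these bounds with a constant smaller than $L$. We call $\theta$ *identified* if $\tilde g(U_\beta)=g(U_\theta)$ a.s., with $(\beta,\tilde g)\in\Theta\times\mathcal G$, implies $\beta=\theta$.

Let $\mathcal A_\theta$ be the set where the law of $U_\theta$ has a finite positive symmetric derivative $f_\theta$, and set $f_\theta=0$ elsewhere. The law is absolutely continuous on $\mathcal A_\theta$ and singular off it. With $U=U_\theta$, put

$$\mathbf D=g'(U)\mathbf Z,\qquad \mathbf e=\mathbf D-\mathrm E(\mathbf D\mid U),\qquad J=\mathrm E(\mathbf e\mathbf e^T)=\mathrm E\{g'(U)^2\,\mathrm{Cov}(\mathbf Z\mid U)\}.$$

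For normal errors, $J/\sigma^2$ is the efficient information (see Newey and Stoker (1993)).

**Definition 1.** A measure is *spread* if it gives no mass to any affine hyperplane or any embedded $C^1$ curve.

Every $\mu$ has a spread part $\mu_0$, obtained by deleting a countable union of hyperplanes and curves of maximal mass. Let $f_{0,\theta}$ be the density of the absolutely continuous part of its image under $U_\theta$.

**Definition 2.** A measure on an affine space $H$ is in *general position* if it gives no mass to any proper affine subspace of $H$.

### 2.2. Property

**Proposition 1.** *The following hold for Lebesgue almost every $\theta$.*

*(a) On the event $U_\theta\notin\mathcal A_\theta$, the conditional law of $\mathbf X$ given $U_\theta$ is a.s. a point mass.*

*(b) If $\mu$ is spread then, for almost every $u\in\mathcal A_\theta$, the conditional law of $\mathbf X$ given $U_\theta=u$ is in general position in the hyperplane $\{U_\theta=u\}$.*

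Hence, for spread $\mu$, the rank of $\mathrm{Cov}(\mathbf Z\mid U_\theta)$ is $0$ or $p-1$, and never in between. For example, predictors of Hausdorff dimension $1.01$ in $\mathbb R^{100}$ can have slices of dimension only $0.01$, yet these slices span all 99 remaining directions.

Part (a), and the absence of atoms in (b), belong to the projection theory of Besicovitch (1939) and Federer (1969). Closely related statements for measures are due to Barański, Gutman, and Śpiewak (2020) and Tasso (2025), and we do not claim these two facts as new. The new assertion is general position. It is an analogue for measures of the general position theorem of algebraic geometry (Arbarello et al. (1985)). Its proof uses the connection between slices and radial projections found in Orponen (2019). Orponen, Shmerkin, and Wang (2024) and Ren (2023) give related dimension estimates, which we do not need.

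Call $\theta$ *typical* if (a) holds for $\mu$ and (b) holds for $\mu_0$, normalized when it is nonzero. Almost every $\theta$ is typical, and typicality does not involve the link.

**Proposition 2.** *Let $\theta$ be typical. If $\int g'^2f_\theta=0$, then $J=0$. If $\int g'^2f_{0,\theta}>0$, then $J$ is positive definite and $\theta$ is identified.*

### 2.3. Estimation

The estimator is a least squares fit followed by one partially linear regression. The regression is undersmoothed, as in Donald and Newey (1994), so $\mathrm E(\mathbf Z\mid U)$ need not be smooth.

**Step 1:** Using the first $n_0=\lceil n/\log n\rceil$ observations, minimize the residual sum of squares over $\Theta\times\mathcal G$ to obtain $(\tilde\theta,\tilde g)$.

**Step 2:** For the other $N=n-n_0$ observations, compute $\tilde U_i=U_{\tilde\theta}(\mathbf X_i)$ and $\tilde{\mathbf D}_i=\tilde g'(\tilde U_i)\mathbf Z_i$.

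**Step 3:** Divide the line into cells of length $h=n^{-2/7}$. Retain a cell if it and its two neighbors each contain between $nh/\log n$ and $nh\log n$ of the $\tilde U_i$.

**Step 4:** Within each retained cell, regress $\tilde{\mathbf D}_i$ on $(1,\tilde U_i)$, and let $\hat{\mathbf e}_i$ be the residuals. Set $\hat{\mathbf e}_i=0$ in the other cells. Take

$$\hat J=\frac1N\sum_i\hat{\mathbf e}_i\hat{\mathbf e}_i^T,\qquad \hat\theta=\tilde\theta+\hat J^{-1}\frac1N\sum_i\hat{\mathbf e}_iY_i,$$

with $\hat\theta=\tilde\theta$ if $\hat J$ is singular.

### 2.4. Asymptotic properties

**Proposition 3.** *If $\theta$ is typical and identified and $J$ is positive definite, then $\hat J\to J$ in probability and*

$$\sqrt n(\hat\theta-\theta)=J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\mathbf e_i\epsilon_i+o_p(1)\ \xrightarrow{D}\ N\big(0,\;J^{-1}\mathrm E(\epsilon^2\mathbf e\mathbf e^T)J^{-1}\big). \tag{2.2}$$

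For the converse, call a sequence $(\theta_n,g_n)\in\Theta\times\mathcal G$ *indistinguishable* from $(\theta,g)$ if the laws of the two samples of size $n$, with the same $\mu$, have total variation distance tending to zero. Part (a) below is the zero information argument of Chamberlain (1986).

**Proposition 4.** *Let the errors be normal and let $v$ be a unit vector.*

*(a) If $v^TJv=0$, there is an indistinguishable sequence $(\theta+t_nv,g_n)$ with $t_n\to0$ and $\sqrt n\,t_n\to\infty$.*

*(b) Suppose that the support of $\mu$ is covered by $O(r^{-\kappa})$ balls of radius $r$ as $r\to0$, where $0\le\kappa<1$. Then, for almost every $\theta$ and all $g$ and $v$, one can take $t_n=n^{-\gamma}$ for any $\gamma\in(2/(5-\kappa),\,1/2)$.*

No estimator can be root-$n$ consistent both at $(\theta,g)$ and along such a sequence. This holds even when $\mu$ is known. Combining the propositions gives our main result.

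**Theorem 1.** *Let $\mu$ be spread. For all $\theta$ outside a null set depending only on $\mu$, and for every link $g$ as in Section 2.1, the following alternative holds.*

*(i) If $\int g'^2f_\theta>0$, then $\theta$ is identified and (2.2) holds. For normal errors, $\hat\theta$ is efficient. It also remains root-$n$ consistent along every sequence in $\Theta\times\mathcal G$ whose regression functions are within $O(n^{-1/2})$ of the true one in $L^2(\mu)$.*

*(ii) If $\int g'^2f_\theta=0$ and the errors are normal, then the conclusion of Proposition 4(a) holds for every $v$. Thus no nonzero linear combination of $\theta$ is root-$n$ estimable in the sense of (i).*

*If $\mu$ is not spread, (ii) still holds, and (i) holds with $f_{0,\theta}$ in place of $f_\theta$.*

**Corollary 1.** *If $\mu$ gives no mass to hyperplanes or to sets of Hausdorff dimension at most one then, for almost every $\theta$, case (i) holds whenever $\Pr\{g'(U_\theta)\ne0\}>0$. If $\mu$ is carried by a set of zero length, or is carried by a set of $\sigma$-finite length and gives no mass to $C^1$ curves, then case (ii) holds for almost every $\theta$.*

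### 2.5. Several indices

The geometric result extends to $d$ indices.

**Proposition 5.** *Let $1\le d<p$, and let $\mu$ give no mass to hyperplanes or to sets of Hausdorff dimension at most $d$. For almost every $p\times d$ matrix $B$, the conditional law of $\mathbf X$ given $B^T\mathbf X$ is a.s. in general position in its $(p-d)$-dimensional fiber.*

Consider $\mathrm E(Y\mid\mathbf X)=g(B^T\mathbf X)$, with the top $d\times d$ block of $B$ normalized to the identity. For such $\mu$ and $B$, the information matrix $\mathrm E\{\nabla g\nabla g^T\otimes\mathrm{Cov}(X_{d+1},\dots,X_p\mid B^T\mathbf X)\}$ is therefore nonsingular whenever $\mathrm E(\nabla g\nabla g^T)$ is.

## 3. Examples

In these examples $g'$ does not vanish.

**Design (A): Manifolds.** Let $\mathbf X$ be bounded, with a density with respect to surface measure on a connected real-analytic submanifold of dimension at least two that lies in no hyperplane. By Corollary 1, all $p-1$ coefficients are root-$n$ estimable for almost every $\theta$. The manifold need not be known, and its codimension is arbitrary.

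**Design (B): No predictor has a density.** Let $X_j=\sum_{k\ge1}\xi_{jk}b^{-k}$, where $b>2$ and the $\xi_{jk}$ are independent fair bits. Each predictor is singular, also conditionally on the others. The law gives no mass to hyperplanes and has dimension $\kappa=p\log2/\log b$.

For almost every $\theta$, root-$n$ estimation is possible if and only if $b<2^p$. If $b>2^p$, Proposition 4(b) shows that the loss is a power of $n$. If $b=2^p$, the support has finite length and $\mu$ is dominated by a multiple of length. The coordinate projections of the support are null, so $C^1$ curves have no mass, and Corollary 1 applies.

**Design (C): Every predictor has a density.** In Design (B), take $p=2$ and $b=4$, and use the predictors $X_1+2X_2$ and $2X_1+X_2$. Both are uniform on $[0,1]$, and their joint law is spread. Still, case (ii) holds for almost every $\theta$.

**Design (D): The exceptions are needed.** In each case below, the index has a density but $J$ is singular.

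- *Curves.* Take $\mathbf X=(T,T^2,\dots,T^p)^T$, with $T$ uniform on $[0,1]$. If $\theta$ has positive entries, the index determines $\mathbf X$.
- *Hyperplanes.* Take $(X_1,X_2)$ uniform on the unit square and $X_3$ an independent fair bit. If $\theta_3>1+|\theta_2|$, the index determines $X_3$.
- *A null set of directions.* Take $(X_1,X_3)$ uniform on the unit square and $X_2=X_1^2$. This law is spread, but the index determines $X_2$ when $\theta_2>0=\theta_3$.

## 4. Discussion

Theorem 1 concerns the mean of $Y$. It applies to other features of the conditional distribution after replacing $Y$ by a bounded transformation whose regression satisfies (2.1).

Some regularity of the competing links is essential. Let $\mathbf X=(T,W_T)^T$, where $W$ is a fixed typical Brownian path and $T$ is uniform. This law is spread and has dimension $3/2$, yet every continuous function of $\mathbf X$ is a continuous function of $X_1$. Thus the central subspace of Cook (1996), which places no restriction on links, can fail to exist although $\theta$ is root-$n$ estimable among smooth links.

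The results are asymptotic for fixed $\mu$ and $\theta$, and Step 1 is a nonconvex optimization. We do not claim that the exponent in Proposition 4(b) is sharp. For $d>1$ we prove only that the information is nonsingular. Global identification can then fail: on the unit sphere of $\mathbb R^4$, the squared length of the projection on a plane is a function of the projection on the orthogonal plane.

## Appendix

Measures are finite and compactly supported, and $|A|$ is the Lebesgue measure of a set $A$. The *slice* $\mu^{\theta,u}$ is the weak limit, when it exists, of

$$(2\varepsilon)^{-1}\mu|_{\{|U_\theta-u|\le\varepsilon\}}\qquad\text{as }\varepsilon\to0 .$$

It is a Borel function of $(\theta,u)$. For each $\theta$, differentiation of measures shows that it exists for almost every $u$, and equals $f_\theta(u)$ times the conditional law given $U_\theta=u$ (see Mattila (1995, Chapters 2 and 10)). In particular,

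$$\int\mu^{\theta,u}(A)\,du\le\mu(A). \tag{A.1}$$

We write $\mu^{x,\theta}$ for the slice at $u=U_\theta(x)$.

For each $R$ there is $c_R>0$ such that

$$|\theta|\le R,\ \ |U_\theta(w)|\le|w|/2\quad\Longrightarrow\quad |w_j|\ge c_R|w|\ \text{ for some }j\ge2. \tag{A.2}$$

Varying that coordinate $\theta_j$ gives, for $w\neq0$,

$$|\{\theta:|\theta|\le R,\ |U_\theta(w)|\le\varepsilon\}|\le C_R\,\varepsilon/|w|. \tag{A.3}$$

**Proof of Proposition 1(a).** Let $B$ be a closed ball with rational center and radius, and let $x\notin B$. By (A.3) and Fatou's lemma, for almost every $\theta$,

$$\liminf_{\varepsilon\to0}\ \varepsilon^{-1}\mu\{y\in B:|U_\theta(y-x)|\le\varepsilon\}<\infty .$$

By Fubini's theorem, for almost every $\theta$ this holds at $\mu$-almost every $x$, for all such $B\not\ni x$.

At $\mu$-almost every $x$ with $U_\theta(x)\notin\mathcal A_\theta$, the same expression without the restriction $y\in B$ tends to infinity. The quotient of the two expressions tends to $\Pr\{\mathbf X\in B\mid U_\theta=U_\theta(x)\}$, which is therefore zero. These balls cover $\mathbb R^p\setminus\{x\}$, so the conditional law is the point mass at $x$. ∎

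Lemmas 1 and 2 adapt the maximal function argument of Besicovitch and the covering argument of Federer (1969, Section 3.3). Define the wedge

$$W_\theta(x,r,s)=\{y:0<|y-x|\le r,\ |U_\theta(y-x)|\le s|y-x|\}.$$

**Lemma 1.** *Fix $x$. For almost every $\theta$ at which $\mu^{x,\theta}$ exists, and every $\lambda>0$, there are $\delta,s_0>0$ such that $\mu(W_\theta(x,r,s))\le\lambda rs$ for all $r\le\delta$ and $s\le s_0$.*

**Proof.** Take $x=0$ and $|\theta|\le R$. Fix a rational $\lambda>0$. For an integer $M$ and a rational $\delta>0$, consider the set of $\theta$ at which the slice exists and

$$\sup_{\varepsilon>0}\ (2\varepsilon)^{-1}\mu\{|U_\theta|\le\varepsilon\}\le M,\qquad \mu^{0,\theta}\{y:0<|y|\le\delta\}\le\lambda .$$

These countably many sets cover all $\theta$ in question. By inner regularity and the density theorem, it suffices to treat a point $\theta^*$ of a compact subset $F$ of one of them, where $\theta^*$ is a density point of $F$ along every coordinate line.

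Fix $j\ge2$. Parametrize the $j$th coordinate line through $\theta^*$ by $t=\theta_j$, and regard $F$ as a subset of this line. For $y$ with $|y_j|\ge c_R|y|>0$, there is a number $t(y)$ such that $U_\theta(y)=(t-t(y))y_j$ along the line. Let $\nu_r$ be the image under $t(\cdot)$ of $r^{-1}\mu$, restricted to those $y$ with $|y|\le r$. For $t\in F$, $a>0$ and $r\le\delta$,

$$\nu_r[t-a,t+a]\le r^{-1}\mu\{0<|y|\le r,\ |U_\theta(y)|\le a|y|\}\le2aM. \tag{A.4}$$

In the middle term, the points with $|y|<\rho$ contribute at most $2aM\rho/r$. The points with $\rho\le|y|\le r$ lie in $\{|U_\theta|\le ar\}$, so by weak convergence they contribute at most $2a(\lambda+o(1))$ as $a\to0$. Letting $\rho\to0$, the upper derivative of $\nu_r$ is at most $\lambda$ at every point of $F$. Hence $\nu_r(F\cap I)\le\lambda|I|$ for every interval $I$.

Now let $I$ be centered at $\theta_j^*$. Each component $G$ of $I\setminus F$ has an endpoint in $F$, so $\nu_r(G)\le2M|G|$ by (A.4). Therefore

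$$\nu_r(I)\le\lambda|I|+2M|I\setminus F|\le2\lambda|I|$$

for all short $I$, uniformly in $r\le\delta$.

If $s\le1/2$ and $y\in W_{\theta^*}(0,r,s)$, then (A.2) gives a $j$ with $|y_j|\ge c_R|y|$, and $|t(y)-\theta_j^*|\le s/c_R$. Summing over $j$, the wedge has mass at most $4p\lambda rs/c_R$ for small $s$. As $\lambda$ is arbitrary, the lemma follows. ∎

**Lemma 2.** *If $\mu$ gives no mass to $C^1$ curves, then $\mu^{\theta,u}$ has no atoms for almost every $(\theta,u)$.*

**Proof.** By Fubini's theorem, for almost every $\theta$ the conclusion of Lemma 1 holds at $\mu$-almost every $x$ where the slice exists. Fix such a $\theta$ and write $U=U_\theta$. By (A.1), it suffices to show that $A_0=\{x:\mu^{x,\theta}(\{x\})\ge c\}$ is $\mu$-null for each $c>0$.

Suppose not, and let $\lambda>0$. There are $\delta,s_0>0$ and a compact $A\subset A_0$, of positive mass and diameter at most $\delta/2$, such that the bound of Lemma 1 holds at every point of $A$. The image of $\mu|_A$ under $U$ is absolutely continuous, because $U(A)\subset\mathcal A_\theta$. Also, by (A.1),

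$$\mu(A)\ge c\,|U(A)|. \tag{A.5}$$

Fix $s\le s_0$. For $x\in A$, let

$$\ell(x)=\sup\{|y-x|:y\in A,\ |U(y-x)|\le s|y-x|/4\}.$$

On $\{\ell=0\}$, the point $x$ is a Lipschitz function of $U(x)$. Outside a null set of values of $U$, a Lipschitz graph is covered by countably many $C^1$ graphs (Federer (1969, Theorem 3.1.16)). Thus $\mu\{\ell=0\}=0$.

Let $\ell=\ell(x)>0$. Choose $y\in A$ with $3\ell/4\le|y-x|\le\ell$ and $|U(y-x)|\le s\ell/4$. Let $I_x$ be the interval of length $s\ell/4$ centered at $U(x)$, and take $w\in A\cap U^{-1}(I_x)$. Then $|w-x|\le\ell$, since otherwise $w$ would contradict the definition of $\ell$. It follows that $|w-y|\le2\ell$. Moreover,

$$|U(w-x)|\le s\ell/8,\qquad |U(w-y)|\le3s\ell/8,\qquad \max(|w-x|,|w-y|)\ge3\ell/8 .$$

Hence $w\in W_\theta(x,2\ell,s)\cup W_\theta(y,2\ell,s)$, and

$$\mu(A\cap U^{-1}(I_x))\le4\lambda s\ell=16\lambda|I_x|.$$

By Besicovitch's covering theorem, countably many of the $I_x$ cover all the centers, with overlap bounded by an absolute constant $C_1$. They lie within distance $s\delta$ of the compact set $U(A)$. Summing and letting $s\to0$ gives $\mu(A)\le16C_1\lambda|U(A)|$. For $\lambda<c/(16C_1)$, this contradicts (A.5) and $\mu(A)>0$. ∎

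For $j\ge2$, the central projection from $x$ is defined on $\{y_j\ne x_j\}$ by

$$\Pi_{x,j}(y)=\big((y_l-x_l)/(y_j-x_j)\big)_{l\ne j}\in\mathbb R^{p-1}.$$

**Lemma 3.** *If $p\ge3$ and $\mu$ is spread then, for $\mu$-almost every $x$, the image of $\mu$ under each $\Pi_{x,j}$ is spread.*

**Proof.** The preimage of a hyperplane lies in a hyperplane, and so is null. The preimage of a $C^1$ curve is a two-dimensional $C^1$ surface $S$ with $y-x\in T_yS$ for every $y\in S$. We must show that all such surfaces are null.

Choose countably many two-dimensional $C^1$ surfaces $S_i$ whose union has maximal mass. Then $\mu(S\setminus\bigcup_iS_i)=0$ for every surface $S$.

Suppose that $y\in S\cap S_i$ and $T_yS\ne T_yS_i$. Near $y$, some $C^1$ function vanishes on $S$ and has nonzero differential along $S_i$. So $S\cap S_i$ lies locally in a $C^1$ curve. The set of such $y$ is covered by countably many curves, and is null. Consequently,

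$$\mu(S)\le\sum_i\mu\{y\in S_i:y-x\in T_yS_i\}.$$

The right side does not depend on $S$. For fixed $y\in S_i$, the points $x$ with $y-x\in T_yS_i$ form a two-dimensional plane, which is null because $p\ge3$. By Fubini's theorem, the right side vanishes for $\mu$-almost every $x$. ∎

**Proof of Proposition 1(b).** We show by induction on $p$ that almost every slice of a spread measure is in general position, counting the zero measure as such. For $p=2$ this is Lemma 2. Let $p\ge3$.

Let $\mathcal B$ be the set of $(x,\theta)$ such that $\mu^{x,\theta}$ exists, has no atom at $x$, and gives positive mass to an affine subspace $\Lambda\ni x$ of dimension $p-2$. This set is Borel, since the largest mass of such a subspace is upper semicontinuous in the point and the measure.

Fix $x$ as in Lemma 3. For $j\ge2$ and $k\ge1$, put $a(y)=\min\{1,(k|y_j-x_j|-1)_+\}$. Let $\nu_{j,k}$ be the image of $a\mu$ under $\Pi=\Pi_{x,j}$. It is compactly supported and spread. If $\theta'$ is $\theta$ without its $j$th coordinate, then

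$$U_\theta(y-x)=(y_j-x_j)\{U_{\theta'}(\Pi y)+\theta_j\}.$$

Suppose that $\mu^{x,\theta}$ exists. For continuous $\phi$,

$$\frac1{2\varepsilon}\int a(y)\,\phi(\Pi y)\,1\{|U_\theta(y-x)|\le\varepsilon|y_j-x_j|\}\,\mu(dy)\ \longrightarrow\ \int a(y)\,|y_j-x_j|\,\phi(\Pi y)\,\mu^{x,\theta}(dy).$$

To see this, take $\phi\ge0$ and use a partition of unity on whose pieces $|y_j-x_j|$ is nearly constant. Thus the slice of $\nu_{j,k}$ at $(\theta',-\theta_j)$ exists, and is the image under $\Pi$ of $a(y)|y_j-x_j|\,\mu^{x,\theta}(dy)$.

Now let $(x,\theta)\in\mathcal B$. Every $y\ne x$ with $U_\theta(y-x)=0$ has $y_j\ne x_j$ for some $j\ge2$. Hence, for some $j$ and $k$, this slice of $\nu_{j,k}$ gives positive mass to $\Pi(\Lambda)$. That set is an affine subspace of dimension $p-3$, inside a hyperplane of dimension $p-2$. By the induction hypothesis, this occurs only for a null set of $(\theta',-\theta_j)$. So $\{\theta:(x,\theta)\in\mathcal B\}$ is null for $\mu$-almost every $x$.

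By Fubini's theorem and (A.1), for almost every $(\theta,u)$,

$$\mu^{\theta,u}\{x:(x,\theta)\in\mathcal B\}=0 .$$

By Lemma 2, we may also assume that $\mu^{\theta,u}$ has no atoms. If it gave positive mass to a subspace $\Lambda$ of dimension $p-2$ in its hyperplane, every $x\in\Lambda$ would satisfy $(x,\theta)\in\mathcal B$. This is a contradiction. ∎

**Proof of Proposition 2.** By Proposition 1(a), $J=\int g'(u)^2\,\mathrm{Cov}(\mathbf Z\mid U=u)f_\theta(u)\,du$, which gives the first claim.

For the second, note that $\mu^{\theta,u}\ge\mu_0^{\theta,u}$ for almost every $u$. Hence $\mathrm{Cov}(\mathbf Z\mid U=u)$ is positive definite for almost every $u$ with $f_{0,\theta}(u)>0$. So $J$ is positive definite.

Suppose that $\tilde g(U_\beta)=g(U_\theta)$ a.s., with $\beta\ne\theta$. Since $\int\#\tilde g^{-1}(y)\,dy=\int|\tilde g'|<\infty$, the values that $\tilde g$ takes infinitely often form a null set. Its preimage under $g$ is null within $\{g'\ne0\}$. We can therefore choose $u$ such that $\tilde g^{-1}(g(u))$ is finite, $\mu_0^{\theta,u}$ is nonzero and in general position, and the identity holds $\mu_0^{\theta,u}$-almost everywhere. On this slice, $U_\beta=u+(\beta-\theta)^T\mathbf Z$ takes finitely many values. This contradicts general position. ∎

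Below, $\|\cdot\|$ is the norm of $L^2(\mu)$, and $m=g(U_\theta)$.

**Lemma 4.** *Under the assumptions of Proposition 3, there is $C$ such that $|\beta-\theta|\le C\|\tilde g(U_\beta)-m\|$ for all $(\beta,\tilde g)\in\Theta\times\mathcal G$.*

**Proof.** Otherwise there are $(\beta_k,g_k)$ with $\Delta_k=\beta_k-\theta\ne0$ and $\|g_k(U_{\beta_k})-m\|=o(|\Delta_k|)$. Along a subsequence, $\beta_k$ converges and $g_k\to g_\infty$ in $C^1$. Identification gives $\beta_k\to\theta$, and then $g_\infty=g$ on the support of $U$. Thus $g_\infty'=g'$ at its non-isolated points. At isolated points, $\mathrm{Cov}(\mathbf Z\mid U)=0$ by Proposition 1(a). Hence $J_k=\mathrm E\{g_k'(U)^2\mathrm{Cov}(\mathbf Z\mid U)\}\to J$. Now

$$g_k(U_{\beta_k})-m=(g_k-g)(U)+g_k'(U)\Delta_k^T\mathbf Z+O(|\Delta_k|^2).$$

Projecting off the functions of $U$, its norm is at least $(\Delta_k^TJ_k\Delta_k)^{1/2}-O(|\Delta_k|^2)$. This is a contradiction. ∎

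**Proof of Proposition 3.** *The initial fit.* The regression functions form a uniformly bounded class, with sup-norm entropy $O(\delta^{-1/2})$ at scale $\delta$. The rate theorem for least squares with sub-exponential errors therefore gives $\|\tilde g(U_{\tilde\theta})-m\|=O_p(n_0^{-2/5})$ (van der Vaart and Wellner (1996, Theorem 3.4.1 and Lemma 3.4.3)).

Put $r_n=n^{-2/5}\log n$ and $q=\tilde g-g$. Let $\|\cdot\|_N$ be the root mean square over the second sample. By Lemma 4 and Markov's inequality, with probability tending to one,

$$|\tilde\theta-\theta|\le r_n,\qquad \sup_x|U_{\tilde\theta}(x)-U_\theta(x)|\le r_n,\qquad \|q(\tilde U)\|_N\le r_n .$$

We work on this event. Note that $r_n=o(h)$.

*Retained cells.* Let $R_i$ indicate that observation $i$ lies in a retained cell. For such a cell, each neighbor contains a point $\tilde U_i$ at which $|q|$ is at most its root mean square in that neighbor. The two points are between $h$ and $3h$ apart. By the mean value theorem, $|q'|$ on the cell is at most $Ch$ plus $h^{-1}$ times the sum of these two root mean squares. The three cell counts differ by a factor of at most $\log^2n$, so

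$$\|Rq'(\tilde U)\|_N\le C(h+h^{-1}r_n\log n). \tag{A.6}$$

In particular, $\|R(\tilde{\mathbf D}-\mathbf D)\|_N\to0$.

At almost every $u\in\mathcal A_\theta$, the law of $U$ differs from $f_\theta(u)$ times Lebesgue measure by $o(h)$ in total variation on $[u-3h,u+3h]$. Take an observation with $U_i=u$. Given the first sample, its cell and both neighbors then have probabilities between $f_\theta(u)h/3$ and $7f_\theta(u)h$ for large $n$. Since $nh\to\infty$, it is retained with probability tending to one. As $\mathbf e=0$ a.s. when $U\notin\mathcal A_\theta$, bounded convergence gives

$$\|(1-R)\mathbf e\|_N=o_p(1). \tag{A.7}$$

*The residuals.* We claim that

$$\|\hat{\mathbf e}-\mathbf e\|_N=o_p(1). \tag{A.8}$$

Treat one coordinate at a time. Let $Q$ be the empirical projection on the functions of $\tilde U$ that are linear on each retained cell and zero elsewhere. Then $\hat e=(R-Q)\tilde D$, and $R-Q$ is a contraction. We may therefore replace $\tilde D$ by $D=e+\psi(U)$, where $\psi(U)=\mathrm E(D\mid U)$.

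The function $\psi$ can be approximated in $L^2$ by Lipschitz functions. A Lipschitz function of $U$ is within $O(h)$ of a cellwise constant function of $\tilde U$. Thus $\|(R-Q)\psi(U)\|_N=o_p(1)$. By (A.7), it remains to show that $\|Qe\|_N=o_p(1)$.

Let $\varphi$ be the fitted function $Qe$, clipped at $\pm\sup|e|$. Clipping can only improve the fit, so

$$\|Qe\|_N^2=\|Re\|_N^2-\|Re-Qe\|_N^2\le\|Re\|_N^2-\|Re-\varphi(\tilde U)\|_N^2\le\frac2N\sum_ie_i\varphi(\tilde U_i).$$

The function $\varphi$ is bounded and has total variation $O(1/h)$. By integration by parts and the maximal inequality for half-lines, the last average is within $O_p(h^{-1}N^{-1/2})=o_p(1)$ of $\mathrm E\{e\varphi(\tilde U)\}$, uniformly over such $\varphi$. Here the expectation holds $\varphi$ and $\tilde\theta$ fixed. Since $\mathrm E(e\mid U)=0$, and $e=0$ when $U\notin\mathcal A_\theta$,

$$|\mathrm E\{e\varphi(\tilde U)\}|=|\mathrm E[e\{\varphi(\tilde U)-\varphi(U)\}]|\le C\int\omega(u)f_\theta(u)\,du,$$

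where $\omega(u)$ is the oscillation of $\varphi$ on $[u-r_n,u+r_n]$. Now $\omega$ is bounded, $\int\omega=O(r_n/h)\to0$, and $f_\theta$ is integrable. So the right side tends to zero uniformly in $\varphi$. This proves (A.8), and hence $\hat J\to J$.

*The expansion.* By Taylor's theorem,

$$Y_i=g(\tilde U_i)+\tilde{\mathbf D}_i^T(\theta-\tilde\theta)-q'(\tilde U_i)\mathbf Z_i^T(\theta-\tilde\theta)+O(r_n^2)+\epsilon_i .$$

On each cell, $g$ is within $O(h^2)$ of a linear function, to which $\hat{\mathbf e}$ is orthogonal. By (A.6) and the Cauchy–Schwarz inequality,

$$\hat J(\hat\theta-\theta)=\frac1N\sum_i\hat{\mathbf e}_i\epsilon_i+O(h^2+h^{-1}r_n^2\log n).$$

The remainder is $o(n^{-1/2})$, because $h^2=n^{-4/7}$ and $h^{-1}r_n^2=n^{-18/35}\log^2n$. Given the first sample and all predictors, $N^{-1/2}\sum_i(\hat{\mathbf e}_i-\mathbf e_i)\epsilon_i$ has mean zero and, by (A.8), variance $o_p(1)$. Since $N/n\to1$, (2.2) follows. ∎

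**Proof of Proposition 4.** For a smooth function $\psi$, let $m_t=(g-t\psi)(U_{\theta+tv})$. Then

$$m_t-m=t\{v^T\mathbf D-\psi(U)\}+O\{t^2(1+\|\psi'\|_\infty)\}. \tag{A.9}$$

The Kullback–Leibler divergence between the two samples is $n\|m_t-m\|^2/(2\sigma^2)$. It suffices to make this tend to zero while $t\psi\to0$ in $C^2$.

(a) Here $v^T\mathbf D$ is a.s. a function of $U$. Choose smooth $\psi_k$ with $\|v^T\mathbf D-\psi_k(U)\|\le k^{-2}$. Take $t=k/\sqrt n$, and let $k\to\infty$ sufficiently slowly with $n$.

(b) For a scale $b$, let $I_k=[(k-1)b,(k+1)b]$ and $I_k^+=[(k-2)b,(k+2)b]$. Take a smooth partition of unity $\chi_k$, supported in $I_k$, with $l$th derivatives $O(b^{-l})$. Put

$$\psi=\sum_k\chi_k\,\mathrm E(v^T\mathbf D\mid U\in I_k^+),$$

omitting null events. There is $c>0$, depending only on $\Theta$, such that $U(x)\in I_k$ implies $\Pr(U\in I_k^+)\ge\mu(B(x,cb))$. Also, $v^T\mathbf D$ is a Lipschitz function of $\mathbf X$. With $\mathbf X'$ an independent copy of $\mathbf X$, two applications of Jensen's inequality give

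$$\|v^T\mathbf D-\psi(U)\|^2\le C\,S(\theta,b),\qquad S(\theta,b)=\mathrm E\frac{|\mathbf X-\mathbf X'|^2\,1\{|U_\theta(\mathbf X-\mathbf X')|\le3b\}}{\mu(B(\mathbf X,cb))}.$$

Covering the support by balls of radius $cb/2$ shows that $\mathrm E\{1/\mu(B(\mathbf X,cb))\}=O(b^{-\kappa})$. By (A.3), $\int_\Theta S(\theta,b)\,d\theta=O(b^{1-\kappa})$. The Borel–Cantelli lemma then gives, for almost every $\theta$, that $S(\theta,b)\le b^{1-\kappa}\log^2b$ for all small dyadic $b$.

Take $t=n^{-\gamma}$ and a dyadic $b\asymp\sqrt t\log n$. Then $t\psi\to0$ in $C^2$. By (A.9),

$$n\|m_t-m\|^2=O\big(nt^{(5-\kappa)/2}\log^3n+nt^3\big)\to0 .\qquad∎$$

**Proof of Theorem 1.** Apply Propositions 2, 3 and 4(a) at a typical $\theta$. Two statements in (i) remain, both for normal errors.

The score for $\theta$ is $\mathbf D\epsilon/\sigma^2$. The scores for the link are dense in $\{\psi(U)\epsilon:\psi(U)\in L^2\}$, and the scores for $\mu$ are orthogonal to both. Thus the influence function in (2.2) is the efficient one.

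A sequence $(\theta_n,g_n)$ whose regression functions are within $O(n^{-1/2})$ of $m$ is contiguous to $(\theta,g)$. So $\hat\theta-\theta=O_p(n^{-1/2})$ along it, while $\theta_n-\theta=O(n^{-1/2})$ by Lemma 4. ∎

For the last two proofs, let $\mathcal E_t(\mu)=\iint|x-y|^{-t}\mu(dx)\mu(dy)$. We use four standard facts.

1. A measure that gives no mass to sets of dimension at most $d$ is a countable sum of measures, each with $\mathcal E_t<\infty$ for some $t>d$ (Falconer (1997, Chapter 10)). Conversely, if $\mathcal E_t(\mu)<\infty$, sets of dimension less than $t$ are $\mu$-null.
2. If $\mathcal E_1(\mu)<\infty$, almost every projection of $\mu$ on a line is absolutely continuous (Marstrand (1954); Mattila (1995, Theorem 9.7)).
3. If $\mathcal E_t(\mu)<\infty$ with $1<t<p$, almost every hyperplane slice has $\mathcal E_{t-1}<\infty$ (Mattila (1995, Theorem 10.7)).
4. A Borel set of finite length that meets every $C^1$ curve in zero length has null projections on almost all lines (Mattila (1995, Theorem 18.1)).

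**Proof of Corollary 1.** In the first case $\mu$ is spread, and $U_\theta$ has a density for almost every $\theta$ by Facts 1 and 2. In the second case, $\mu$ is carried by a set of zero length together with countably many sets as in Fact 4. So $U_\theta$ is singular for almost every $\theta$. Now apply Theorem 1. ∎

**Proof of Proposition 5.** The case $d=1$ follows from Proposition 1(b) and Facts 1 and 2. Let $d\ge2$. For almost every $\theta$, the index $U_\theta$ has a density. For almost every $u\in\mathcal A_\theta$, the law of $\mathbf Z$ given $U_\theta=u$ gives no mass to hyperplanes, by Proposition 1(b). It gives no mass to sets of dimension at most $d-1$, by Facts 1 and 3.

By induction on $d$, conditioning this law further on $B'^T\mathbf Z$ yields laws in general position, for almost every $(p-1)\times(d-1)$ matrix $B'$. Conditional laws can be taken jointly Borel in $(\theta,u,B')$, as limits of ratios. By Fubini's theorem, the conclusion therefore holds for conditioning on $(U_\theta,B'^T\mathbf Z)$, for almost every $(\theta,B')$. Column operations reduce almost every $B$ to this form, by a map under which preimages of null sets are null. ∎

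## References

Arbarello, E., Cornalba, M., Griffiths, P. A. and Harris, J. (1985). *Geometry of Algebraic Curves, Volume I.* Springer, New York.

Aswani, A., Bickel, P. and Tomlin, C. (2011). Regression on manifolds: estimation of the exterior derivative. *Ann. Statist.* **39**, 48-81.

Barański, K., Gutman, Y. and Śpiewak, A. (2020). A probabilistic Takens theorem. *Nonlinearity* **33**, 4940-4966.

Besicovitch, A. S. (1939). On the fundamental geometrical properties of linearly measurable plane sets of points (III). *Math. Ann.* **116**, 349-357.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* **32**, 189-218.

Cook, R. D. (1996). Graphics for regressions with a binary response. *J. Amer. Statist. Assoc.* **91**, 983-992.

Cui, X., Härdle, W. K. and Zhu, L. (2011). The EFM approach for single-index models. *Ann. Statist.* **39**, 1658-1688.

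Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* **50**, 30-40.

Falconer, K. (1997). *Techniques in Fractal Geometry.* Wiley, Chichester.

Federer, H. (1969). *Geometric Measure Theory.* Springer, New York.

Härdle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.* **21**, 157-178.

Härdle, W. and Stoker, T. (1989). Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* **84**, 986-995.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics* **58**, 71-120.

Khan, S., Komarova, T. and Nekipelov, D. (2024). Sharp and robust estimation of partially identified discrete response models. arXiv:2310.02414.

Komarova, T. (2013). Binary choice models with discrete regressors: identification and misspecification. *J. Econometrics* **177**, 14-33.

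Li, K.-C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86**, 316-342.

Marstrand, J. M. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. *Proc. London Math. Soc. (3)* **4**, 257-302.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

Newey, W. K. and Stoker, T. M. (1993). Efficiency of weighted average derivative estimators and index models. *Econometrica* **61**, 1199-1223.

Orponen, T. (2019). On the dimension and smoothness of radial projections. *Anal. PDE* **12**, 1273-1294.

Orponen, T., Shmerkin, P. and Wang, H. (2024). Kaufman and Falconer estimates for radial projections and a continuum version of Beck's theorem. *Geom. Funct. Anal.* **34**, 164-201.

Ren, K. (2023). Discretized radial projections in $\mathbb R^d$. Preprint.

Saidi, T. L. and Kuchibhotla, A. (2026). Locally linear generalized single index regression. arXiv:2611.22011.

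Sheng, W. and Yin, X. (2013). Direction estimation in single-index models via distance covariance. *J. Multivariate Anal.* **122**, 148-161.

Tasso, E. (2025). A Besicovitch–Federer projection theorem for measures. Preprint.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. Roy. Statist. Soc. Ser. B* **64**, 363-410.

Zhang, N. and Yin, X. (2015). Direction estimation in single-index regressions via Hilbert-Schmidt independence criterion. *Statist. Sinica* **25**, 743-758.
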